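# Listwise Approach to Learning to Rank: Optimal Rates under Order Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia et al. (2008) showed that an order sensitive listwise loss is consistent when the distribution of permutations is order preserving. Their theorem is qualitative and concerns unrestricted scoring functions. This paper strengthens it to a finite sample theorem, with no further assumption on the distribution. The main step shows that the same two hypotheses force the second moment of the ranking error to be controlled by its mean. For the normalized Kendall and Spearman losses, and for the cosine loss applied to ranks, this gives excess risk

$$O\left(\frac dm+\sqrt{\frac{d}{mn}}\right)$$

from $m$ lists of $n$ objects, over any class of complexity $d$ that contains the Bayes ranking function. Longer lists thus speed up learning, although neither a margin nor independence within a list is assumed. A matching lower bound is proved for the Kendall loss. We also analyze an efficient method for linear models.

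## 1. Introduction

In the listwise approach to learning to rank, a training instance is a set of objects together with a permutation of them. A model is fitted by minimizing a loss defined on the whole list. ListMLE, ListNet and RankCosine are standard examples.

The basic consistency result for the approach is Theorem 5 of Xia et al. (2008). It assumes that the distribution of permutations is order preserving and that the loss is order sensitive. It concludes that minimizing the expected loss over unrestricted score vectors yields the Bayes ranking.

That theorem gives no rate, does not address cost-sensitive true losses, and does not cover restricted models. Its authors list the first two questions as future work. Without further assumptions, general excess risk bounds are of order $\sqrt{d/m}$, which values a list of a thousand objects no more than a single comparison. We show that order preservation alone gives much more.

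First, we prove a variance inequality for every order sensitive loss and every order preserving distribution. It yields a convergence rate, and together they form our main result (Theorem 4). The loss need not be convex or differentiable.

Second, we apply the theorem to arbitrary classes of ranking functions, to the three classical surrogates, and to cost-sensitive losses. For the Kendall loss the rate is $d/m+\sqrt{d/(mn)}$. This improves on $\sqrt{d/m}$ by a factor of order $\min\{\sqrt n,\sqrt{m/d}\}$.

Third, we analyze an efficient method for linear models, ListIso. Under a separation condition on the Bayes scores, its excess risk vanishes as $m$ and $n$ grow.

Finally, we prove that no learner can improve either term of the Kendall rate.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the main theorem, Section 5 the algorithm, and Section 6 the lower bound. Section 7 concludes.

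## 2. Related Work

Earlier results fall into three groups. The first concerns consistency. Xia et al. (2009) extended the theorem of Xia et al. (2008) to the top $k$ positions. Lan et al. (2012) treated pairwise losses under a related distributional assumption. These are population results for unrestricted scores. The exchange argument of Xia et al. (2008), which we reuse, is a form of the rearrangement argument of Hollander et al. (1977).

The second group concerns rates. Lan et al. (2009) gave generalization bounds for listwise losses. Tewari and Chaudhuri (2015) showed that such bounds need not deteriorate with list length, and obtained faster rates for smooth losses with small optimal risk. Chen et al. (2010) obtained bounds that benefit from longer lists, assuming that documents are sampled independently given the query.

The closest result is that of Clémençon et al. (2018). For the Kendall loss they prove a rate of order $m^{-1/2}$. They improve it to $m^{-1}$ when all pairwise probabilities are bounded away from $1/2$. Passing from a variance inequality to a fast rate is standard (Massart & Nédélec, 2006). Our contribution is to obtain such an inequality from order preservation, without a margin and for all order sensitive losses.

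The third group concerns efficient learning of linear models. For $n=2$, order preservation amounts to Massart noise, under which optimal error is hard to reach by statistical queries (Chen et al., 2020). Fotakis et al. (2022) treat linear label ranking with Gaussian features. ListIso is the Isotron of Kalai and Sastry (2009), applied one list at a time. Per-query monotone fitting also appears in Acharyya et al. (2012). Only the analysis under order preservation is claimed as new.

## 3. Listwise Approach

An input $\mathbf x$ consists of $n\ge2$ objects, indexed by $[n]=\{1,\dots,n\}$. Its label is a permutation $y$, where $y(l)$ is the object at position $l$. Products of permutations are compositions. For $g\in\mathbb R^n$ we write $g\circ y=(g_{y(1)},\dots,g_{y(n)})$. The permutation $\mathrm{sort}(g)$ lists the objects by decreasing score, with ties broken by a fixed rule.

Scores lie in a set $\Omega\subset\mathbb R^n$ that is invariant under permuting coordinates. Like the three classical surrogates, our losses do not depend on the names of the objects:

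$$\phi_y(g)=\Phi(g\circ y).$$

For fixed $\mathbf x$, put $p(y)=P(y\mid\mathbf x)$ and $Q(g)=\sum_yp(y)\phi_y(g)$. For a scoring function $\mathbf g:X\to\Omega$, let $R^\phi(\mathbf g)$ be its expected loss. Let $R^\phi_S(\mathbf g)$ be its average loss on a sample $S$ of $m$ i.i.d. labeled lists.

An important choice of $\Omega$ is the *orbit* consisting of all rearrangements of one vector $v$ with $v_1>\dots>v_n$. Any ranking function becomes $\Omega$-valued if the object it ranks $k$-th is given the score $v_k$. We call this *rank normalization*. A prediction $\pi$ then has loss $\Phi(v\circ\pi^{-1}y)$. Hence cost-sensitive losses that depend on $\pi^{-1}y$ are also losses on an orbit.

Throughout, $C$ and $c$ denote positive absolute constants, and suprema are assumed measurable.

## 4. Theoretical Analysis

### 4.1. Properties of Loss Function

**Definition 1.** The loss is *order sensitive* if, whenever $u\in\Omega$, $i<j$ and $u_i<u_j$, exchanging $u_i$ and $u_j$ does not increase $\Phi(u)$.

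This is the first of the two conditions of Xia et al. (2008), without strictness. We describe such a loss by three quantities.

- $L>0$ is an upper bound on the change of $\Phi$ when two coordinates are exchanged.
- $M>0$ is an upper bound on the change of $\Phi$ under any permutation of coordinates. One may always take $M=nL$.
- $\kappa(g)\ge0$ is the minimum of $\Phi(v\circ\tau)-\Phi(v)$ over transpositions $\tau$, where $v$ is the decreasing rearrangement of $g$.

### 4.2. Consistency and Rate of Convergence

**Definition 2.** The distribution $p$ is *order preserving* with order $y^*$ if the following holds for each $i<n$. Whenever $y$ places $y^*(i)$ before $y^*(i+1)$, exchanging these two objects does not increase $p(y)$.

This is the hypothesis of Xia et al. on $n-1$ consecutive pairs, again without strictness. It makes $y^*$ a most probable permutation, and hence a Bayes ranking for the $0$–$1$ loss. The order $y^*$ may depend on $\mathbf x$.

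**Definition 3.** Let $g^\downarrow$ be the rearrangement of $g$ that is nonincreasing along $y^*$. Define the *gap* and its averages by

$$D(g,y)=\phi_y(g)-\phi_y(g^\downarrow),\qquad \Gamma(\mathbf g)=R^\phi(\mathbf g)-R^\phi(\mathbf g^\downarrow),\qquad \Gamma_S(\mathbf g)=R_S^\phi(\mathbf g)-R_S^\phi(\mathbf g^\downarrow).$$

A class $G$ is *closed* if $\mathbf g\in G$ implies $\mathbf g^\downarrow\in G$. It has *complexity* at most $d\ge1$ if, on any $m$ labeled lists, its vectors of gaps can be approximated within $M/m$ in maximum norm by at most $e^d$ of them.

The gap is the part of the loss that is caused by putting the scores in the wrong order.

**Theorem 4.** *Let the loss be order sensitive, and let $P(\cdot\mid\mathbf x)$ be order preserving for every $\mathbf x$.*

*(a) For every $\mathbf x$ and $g\in\Omega$,*

$$E_pD(g,y)\ \ge\ \kappa(g)\,\big[p(y^*)-p(\mathrm{sort}(g))\big]\ \ge\ 0 .$$

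*(b) For every $\mathbf x$ and $g\in\Omega$,*

$$E_pD(g,y)^2\ \le\ 4M\,E_pD(g,y)+CnL^2 .$$

*(c) Let $G$ have complexity at most $d$, and let $u\ge0$. With probability at least $1-e^{-u}$, every $\mathbf g\in G$ satisfies*

$$\Gamma(\mathbf g)\le2\Gamma_S(\mathbf g)+C\left(M\frac{d+u}{m}+L\sqrt{\frac{n(d+u)}{m}}\right).\tag{1}$$

*If $G$ is closed and $\mathbf g$ minimizes $R^\phi_S$ on $G$, the term $2\Gamma_S(\mathbf g)$ can be dropped.*

The proof uses three lemmas. Fix $\mathbf x$ and rename the objects so that $y^*$ is the identity. Let $s_i$ be the transposition of $i$ and $i+1$. Let $Y_i$ be the set of permutations that place object $i$ before object $i+1$. Order preservation then reads $p(y)\ge p(s_iy)$ for $y\in Y_i$.

**Lemma 5.** *Suppose $g_i\ge g_{i+1}$, and put $\delta(y)=\phi_y(g\circ s_i)-\phi_y(g)$. Then $0\le\delta\le L$ on $Y_i$, and*

$$E_p\delta=\sum_{y\in Y_i}\big(p(y)-p(s_iy)\big)\delta(y)\ge0.\tag{2}$$

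*Moreover, for every function $\Psi\ge0$,*

$$E_p[\Psi\delta]\ge-L\,E_p|\Psi(s_iy)-\Psi(y)|.\tag{3}$$

*Proof.* The bounds on $\delta$ follow from Definition 1 and the choice of $L$. Since $\delta(s_iy)=-\delta(y)$, pairing $y$ with $s_iy$ gives

$$E_p[\Psi\delta]=\sum_{y\in Y_i}\delta(y)\Big[\big(p(y)-p(s_iy)\big)\Psi(y)+p(s_iy)\big(\Psi(y)-\Psi(s_iy)\big)\Big].$$

Taking $\Psi=1$ gives (2). Dropping the first term in the brackets gives (3). ∎

Now fix $g$, let $v=g^\downarrow$, and put $f(y)=\Phi(v\circ y)-\Phi(v)$. Then $0\le f\le M$. Exchanging two entries of $y$ changes $f$ by at most $L$, and does not increase $f$ if the smaller entry ends up first. Define

$$N_y(j,k)=\#\{l\le j:\ y(l)\le k\},\qquad (j,k)\in[n]^2 .$$

We use the classical criterion for the Bruhat order (Björner & Brenti, 2005, Theorem 2.1.5). It states that $N_y\ge N_z$ everywhere if and only if $y$ can be obtained from $z$ by exchanges that each put the smaller entry first. In that case $f(y)\le f(z)$.

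The next lemma makes this comparison stable. It applies even when $y$ and $z$ differ at every position.

**Lemma 6.** $|f(y)-f(z)|\le14L\,\|N_y-N_z\|_\infty$.

*Proof.* We show by induction on the integer $r\ge0$ that $N_z-N_y\le r$ implies $f(y)\le f(z)+14Lr$. The case $r=0$ is the criterion above. Let $r\ge1$, and let $V$ be the set of cells where $N_z-N_y=r$. We may assume that $V$ is nonempty.

View $y$ as the set of points $(l,y(l))$, and likewise $z$. A cell $(j,k)$ splits the points into four quadrants, according to whether the position is $\le j$ and whether the value is $\le k$. At a cell of $V$,

$$\max(0,j+k-n)\le N_y(j,k)<N_z(j,k)\le\min(j,k).$$

Hence $y$ has a point in each of the quadrants $(\le,>)$ and $(>,\le)$. Similarly, $z$ has a point in each of $(\le,\le)$ and $(>,>)$.

Choose four cells of $V$ with, respectively, smallest $j$, largest $j$, smallest $k$ and largest $k$. For each of them, mark two such points of $y$ and two such points of $z$. Obtain $y'$ by sorting the marked entries of $y$ increasingly, and $z'$ by sorting those of $z$ decreasingly. Each permutation has at most eight marked entries, so each sort takes at most seven exchanges.

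Suppose a permutation has $s$ marked points, of which $\alpha$ have position $\le j$ and $\beta$ have value $\le k$. Their contribution to $N(j,k)$ lies between $\max(0,\alpha+\beta-s)$ and $\min(\alpha,\beta)$. Increasing order attains the upper bound and decreasing order attains the lower bound. Thus $N_{y'}\ge N_y$ and $N_{z'}\le N_z$. The first inequality is strict at a cell where $y$ has marked points in both $(\le,>)$ and $(>,\le)$. The second is strict where $z$ has marked points in both $(\le,\le)$ and $(>,>)$.

Take any $(j,k)\in V$. There are chosen cells $(j_1,k_1)$ and $(j_2,k_2)$ with $j_1\le j\le j_2$ and with $k$ weakly between $k_1$ and $k_2$. To see this, first try the two cells with extreme $j$. If both have second coordinate above $k$, use the cell with smallest $k$ in place of one on its own side of $j$. If both are below $k$, use the cell with largest $k$ in the same way.

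If $k_1\ge k\ge k_2$, the marked points of $y$ for these two cells give $N_{y'}(j,k)>N_y(j,k)$. If $k_1\le k\le k_2$, the marked points of $z$ give $N_{z'}(j,k)<N_z(j,k)$. Therefore $N_{z'}-N_{y'}\le r-1$ everywhere, and

$$f(y)\le f(y')+7L\le f(z')+14L(r-1)+7L\le f(z)+14Lr.\qquad∎$$

We would like to use $f$ as the weight in (3). However, the direct bound on $\sum_i|f(s_iy)-f(y)|$ is of order $nL$, and we need order $L$. We therefore smooth $f$ with the dyadic noise used for private counting by Dwork et al. (2010) and Chan et al. (2011).

**Lemma 7.** *There is a function $\Psi\ge0$ such that, for every $y$,*

$$|\Psi(y)-f(y)|\le CL\sqrt n,\qquad \sum_{i=1}^{n-1}|\Psi(s_iy)-\Psi(y)|\le14e^2L .$$

*Proof.* For $A\in\mathbb R^{n\times n}$ set $F(A)=\min_y\{f(y)+14L\|A-N_y\|_\infty\}$. By Lemma 6, $F(N_y)=f(y)$. The function $F$ is nonnegative and $14L$-Lipschitz in maximum norm. Hence it is differentiable almost everywhere, with $\|\nabla F\|_1\le14L$.

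Let $H=\lceil\log_2n\rceil+1$. For each $k\in[n]$ and each dyadic subinterval $J$ of $\{1,\dots,2^{H-1}\}$, take an independent variable $\eta_{J,k}$ with density proportional to $e^{-|t|/H}$. There are at most $4n^2$ of them. Define

$$\xi(j,k)=\sum_{J\ni j}\eta_{J,k},\qquad \Psi(y)=E_\xi F(N_y+\xi).$$

Each entry of $\xi$ has $H$ summands, so $E\|\xi\|_\infty\le H^2(1+\ln(4n^2))\le C\sqrt n$. This proves the first claim.

The matrix $\Delta_i=N_{s_iy}-N_y$ vanishes outside the column $k=i$. In that column it is plus or minus the indicator of an interval, which is a disjoint union of at most $2H$ dyadic intervals. For $t\in[0,1]$, adding $t\Delta_i$ to $\xi$ is therefore achieved by shifting $\eta$ by a vector of $\ell_1$ norm at most $2H$. Such a shift changes the density of $\eta$ by a factor of at most $e^2$.

Singletons are dyadic, so $\xi$ has a density on $\mathbb R^{n\times n}$. Put $G_i=\sum_j|\partial F/\partial A_{j,i}|$. By Fubini's theorem,

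$$|\Psi(s_iy)-\Psi(y)|\le\int_0^1E\,G_i(N_y+t\Delta_i+\xi)\,dt\le e^2\,E\,G_i(N_y+\xi).$$

Summing over $i$ and using $\sum_iG_i\le14L$ proves the second claim. ∎

**Proof of Theorem 4.** Let $\pi=\mathrm{sort}(g)$ and $\rho=\pi^{-1}$, so that $g=v\circ\rho$. Bubble sort orders the sequence $\rho(1),\dots,\rho(n)$ in at most $n-1$ passes. Reading it backwards gives a chain

$$\rho_0=\mathrm{id},\qquad \rho_t=\rho_{t-1}s_{i_t},\qquad \rho_{t-1}(i_t)<\rho_{t-1}(i_t+1),\qquad \rho_T=\rho,$$

in which each index occurs at most $n-1$ times. Put $\delta_t(y)=\phi_y(v\circ\rho_t)-\phi_y(v\circ\rho_{t-1})$. Then $D=\sum_t\delta_t$, and Lemma 5 applies to every $\delta_t$.

*(a)* Let $\pi_t=\rho_t^{-1}$. Then $\pi_{t-1}\in Y_{i_t}$ and $\pi_t=s_{i_t}\pi_{t-1}$. Since $\rho_t\pi_{t-1}$ is a transposition, $\delta_t(\pi_{t-1})\ge\kappa(g)$. Keeping only this term in (2) gives

$$E_p\delta_t\ge\kappa(g)\big(p(\pi_{t-1})-p(\pi_t)\big)\ge0 .$$

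Summing over $t$ proves (a).

*(b)* Write $U=f(y)$ and $U'=f(\rho y)$, so that $D=U'-U$. The map $t\mapsto2Mt-t^2$ is increasing on $[0,M]$. Composing it with $\Phi-\Phi(v)$ gives another order sensitive loss on the rearrangements of $v$. Part (a) for that loss says

$$E_p\big[2MD-(U'^2-U^2)\big]\ge0 .$$

Since $U'^2-U^2=D^2+2UD$, we obtain

$$E_pD^2\le2M\,E_pD-2E_p[UD].\tag{4}$$

Take $\Psi$ from Lemma 7. Summing (3) along the chain gives

$$E_p[\Psi D]\ge-nL\,E_p\sum_i|\Psi(s_iy)-\Psi(y)|\ge-14e^2nL^2 .$$

In addition,

$$2|U-\Psi|\,|D|\le\tfrac12D^2+2(U-\Psi)^2\le\tfrac12D^2+CnL^2 .$$

Substituting both estimates in (4) gives $\tfrac12E_pD^2\le2M\,E_pD+CnL^2$, which is (b).

*(c)* We use offset symmetrization (Liang et al., 2015). Write $P$ and $P_m$ for population and sample means, and $D$ for the gap of $\mathbf g$. By (b), $PD^2\le4M\,PD+\sigma^2$ with $\sigma^2=CnL^2$.

Fix $0<\lambda\le1/(4M)$ and put $W=2D-\lambda D^2/2$. Then $|W|\le3|D|$, and

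$$PD-2P_mD\le2(P-P_m)D-\lambda PD^2+\lambda\sigma^2\le Z+\lambda\sigma^2,$$

where

$$Z=\sup_{\mathbf g\in G}\Big[(P-P_m)W-\tfrac\lambda2(P+P_m)D^2\Big].$$

Introduce an independent copy of the sample, and exchange corresponding instances according to independent random signs $\varepsilon_t$. The quadratic term is unchanged by these exchanges. The inequalities of Jensen and Cauchy–Schwarz then give

$$Ee^{\lambda mZ/18}\le E\sup_{\mathbf g\in G}\exp\Big(\frac\lambda9\sum_{t=1}^m\big(\varepsilon_tW_t-\tfrac\lambda2D_t^2\big)\Big).$$

For a fixed vector of gaps, the exponential has mean at most $1$ over the signs, because $\cosh a\le e^{a^2/2}$ and $W_t^2\le9D_t^2$. Each summand is $3$-Lipschitz in $D_t\in[-M,M]$. Passing to the $e^d$ approximating vectors therefore costs a factor of at most $e^{\lambda M/3}\le e$. So the right side is at most $e^{d+1}$.

By Markov's inequality, $Z\le18(d+1+u)/(\lambda m)$ with probability at least $1-e^{-u}$. The choice $\lambda=\min\{1/(4M),\ \sigma^{-1}\sqrt{(d+u)/m}\}$ gives (1). If $G$ is closed, an empirical minimizer has $\Gamma_S\le0$. ∎

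**Relation to the original theorem.** Part (a) is a quantitative form of the step on which the theorem of Xia et al. rests. Under their strict hypotheses, (2) is positive whenever the exchanged scores differ. Hence a minimizer of $Q$ has $g_1\ge\dots\ge g_n$. If $g_i=g_{i+1}$, then

$$\partial_iQ-\partial_{i+1}Q=\sum_{y\in Y_i}\big(p(y)-p(s_iy)\big)\big(\partial_i\phi_y-\partial_{i+1}\phi_y\big),$$

which is nonzero by their derivative condition. So an interior minimizer has no ties and sorts to $y^*$. Their conclusion follows when $\Omega$ is open and the sublevel sets of $Q$ are compact, up to shifts or scalings that leave the loss unchanged.

Some such attainment condition is implicit in their statement. For $n=2$ and $\Phi(u)=e^{-u_1}$, the infimum of $Q$ is approached in both orders.

Parts (b) and (c) are the new content. Part (b) does not follow from stochastic transitivity of the pairwise marginals. Give mass $\frac12+\epsilon$ to $y^*$ and the rest to its reversal, and predict the reversal. For the normalized Kendall loss of Section 4.3.4, $ED=2\epsilon$ while $ED^2=1$, for every $n$.

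Restricted models need a further step, since a linear class is generally not closed. For $n=2$ the likelihood loss is the logistic loss, and its linear minimizer can miss a linear Bayes rule under random label noise (Long & Servedio, 2010). Rank normalization removes this difficulty.

**Corollary 8.** *Assume the hypotheses of Theorem 4, with $\Omega$ an orbit. Let $\mathcal H$ be any class of ranking functions that produces at most $e^d$ output patterns on any $m$ lists, where $d\ge1$. Let $\hat{\mathbf h}$ minimize the empirical rank normalized loss over $\mathcal H$, and let $R^\phi_*$ be the least risk over all ranking functions. Then*

$$E\,R^\phi(\hat{\mathbf h})-R^\phi_*\le2\inf_{\mathbf h\in\mathcal H}\big(R^\phi(\mathbf h)-R^\phi_*\big)+C\left(M\frac dm+L\sqrt{\frac{nd}m}\right).$$

*If $\kappa=\kappa(v)>0$, the expected excess $0$–$1$ risk is at most $1/\kappa$ times the right side. For linear scoring functions on $\mathbb R^q$ one may take $d=q\ln(mn^2)$.*

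*Proof.* On an orbit, $\mathbf g^\downarrow$ is the same for every $\mathbf g$, and by (a) it attains $R^\phi_*$. Thus $\Gamma$ is the excess risk, and $\Gamma_S(\hat{\mathbf h})\le\Gamma_S(\mathbf h)$ for every $\mathbf h\in\mathcal H$. Integrating the tail bound (1) gives the first claim, and (a) gives the second.

Linear rankings of $m$ lists are determined by the signs of $K=m\binom n2$ linear forms on $\mathbb R^q$. These have at most $\sum_{i\le q}2^i\binom Ki\le(2K+1)^q\le(mn^2)^q$ sign patterns. ∎

### 4.3. Case Studies

#### 4.3.1. Likelihood Loss

Dividing by the list length, the loss is

$$\Phi_{\rm lik}(u)=\frac1n\sum_l(\ln S_l-u_l),\qquad S_l=\sum_{k\ge l}e^{u_k}.$$

An exchange that moves a larger score earlier decreases some $S_l$ and increases none. So the loss is order sensitive, and $\kappa>0$ when there are no ties.

For scores in $[0,\beta]$, one exchange changes $\ln S_l$ by at most $e^\beta/(n-l+1)$, and any rearrangement changes it by at most $\beta$. Hence we may take $M=\beta$ and $L=e^\beta(1+\ln n)/n$. These values hold on the whole cube $[0,\beta]^n$, so Theorem 4 also applies without rank normalization.

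#### 4.3.2. Cosine Loss

Here $\Phi(u)=\frac12\big(1-\langle\psi,u\rangle/(\|\psi\|\|u\|)\big)$ with $\psi$ strictly decreasing. An exchange that moves the larger score earlier lowers the loss by $|\psi_i-\psi_j||u_i-u_j|/(2\|\psi\|\|u\|)$. On the orbit with $\psi_i=v_i=n-i$ we have $\|\psi\|^2\ge n(n-1)^2/3$. This gives $M=1$, $L=3/(2n)$ and $\kappa>0$.

#### 4.3.3. Cross Entropy Loss

After division by $n$, and up to a constant, this loss is

$$\sum_z w(z)\,\Phi_{\rm lik}(u\circ z),\qquad w(z)=e^{-n\Phi_{\rm lik}(\psi\circ z)},$$

where $w$ is a probability distribution on permutations. It therefore inherits $L$ and $M$ from the likelihood loss.

If $a<b$ and $z$ places $a$ before $b$, exchanging them lowers $w(z)$. Apply the pairing in (2), with $w$ in place of $p$ and the transposition $(a\ b)$ in place of $s_i$. It shows that the loss is order sensitive, with $\kappa>0$ when there are no ties.

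#### 4.3.4. Cost-Sensitive Losses

The Kendall loss is the fraction of pairs on which $\pi$ and $y$ disagree. Exchanging a discordant pair removes between $1$ and $2n-3$ disagreements.

The Spearman loss is $n^{-3}\sum_i(\pi^{-1}(i)-y^{-1}(i))^2$. Exchanging a discordant pair lowers it by a positive amount of at most $2/n$.

Both are therefore order sensitive. Table 1 collects the resulting rates.

*Table 1. Rates given by Corollary 8, with $\beta$ fixed.*

| Loss | $M$ | $L$ | Rate |
|---|---|---|---|
| Likelihood, cross entropy | $\beta$ | $e^\beta(1+\ln n)/n$ | $d/m+\ln n\,\sqrt{d/(mn)}$ |
| Cosine | $1$ | $3/(2n)$ | $d/m+\sqrt{d/(mn)}$ |
| Kendall | $1$ | $4/n$ | $d/m+\sqrt{d/(mn)}$ |
| Spearman | $1$ | $2/n$ | $d/m+\sqrt{d/(mn)}$ |

The gain from list length requires $L$ to be small compared with $M/\sqrt n$. For the permutation $0$–$1$ loss itself, Corollary 8 gives a convergence rate but no such gain.

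## 5. ListIso

The minimization in Corollary 8 is not convex. For long lists, order preservation also permits an efficient method.

Given $y$, put $b_i=(n-y^{-1}(i))/n$ and $b(T)=\sum_{i\in T}b_i$. For a permutation $\pi$, let $B_\pi(k)=\sum_{l\le k}b_{\pi(l)}$.

**Algorithm 1 (ListIso).** Start from $\omega_1=0$. On the $t$-th training list $(x_1,\dots,x_n;y)$:

1. Let $\pi$ sort the scores $\langle\omega_t,x_i\rangle$.
2. Compute the least concave majorant $\bar B$ of $B_\pi$ on $\{0,\dots,n\}$, and set $\hat b_{\pi(k)}=\bar B(k)-\bar B(k-1)$.
3. Set $\omega_{t+1}=\omega_t+z_t$, where $z_t=\frac1n\sum_i(b_i-\hat b_i)x_i$.

Output one of $\omega_1,\dots,\omega_m$ uniformly at random. In dimension $q$, a step takes time $O(nq+n\log n)$.

**Theorem 9.** *Suppose that $\|x_i\|\le1$ and that every $P(\cdot\mid\mathbf x)$ is order preserving. Let $r=\lceil\sqrt n\rceil$ and $0<\gamma\le1$. Assume there is a unit vector $\omega^*$ whose scores, in every list, are nonincreasing along $y^*$ and differ by at least $\gamma r/n$ between positions $r$ apart. Then the expected excess Spearman risk of ListIso is at most*

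$$\frac C\gamma\left(\frac1{\sqrt m}+\sqrt{\frac{\ln n}n}\right).$$

As before, rename the objects of each list so that $y^*$ is the identity, and write $B_*=B_{\rm id}$.

**Lemma 10.** *For every fixed $T\subset[n]$ and $t\ge0$, $\ \Pr\big(b(T)-B_*(|T|)>t\big)\le e^{-t^2/n}$.*

*Proof.* Let $g=\mathbf 1_{\{1,\dots,|T|\}}-\mathbf 1_T$, which we may assume is nonzero. It has $s\le n/2$ entries equal to $1$, all preceding its $s$ entries equal to $-1$. Put

$$K(g,y)=\max_{0\le j\le n}\Big(-\sum_{l\le j}g_{y(l)}\Big).$$

Since $b_i=\frac1n\sum_{j<n}\mathbf 1\{y^{-1}(i)\le j\}$, we have $b(T)-B_*(|T|)\le K(g,y)$.

For an integer $a\ge0$, the indicator of $K\ge a$ is an order sensitive loss. By (2), its mean does not decrease when adjacent entries with $g_i>g_{i+1}$ are exchanged. Such exchanges can gather the nonzero entries into one block, and can then produce any arrangement of that block.

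Average over these arrangements. Given $y$, the nonzero entries are then read in uniformly random order. The reflection principle (Gnedenko & Korolyuk, 1951) gives, for $a\le s$,

$$\Pr(K\ge a)\le\binom{2s}{s-a}\Big/\binom{2s}s=\prod_{i=1}^a\Big(1-\frac a{s+i}\Big)\le e^{-a^2/(2s)}.$$

For $a>s$ the probability is zero. Taking $a=\lceil t\rceil$ completes the proof. ∎

**Proof of Theorem 9.** Summation by parts and $B_\pi\le\bar B$ give $\langle\omega_t,z_t\rangle\le0$. Also $\|z_t\|\le1$. Hence $\|\omega_{m+1}\|^2\le m$, and

$$\sum_t\langle\omega^*,z_t\rangle\le\sqrt m.\tag{5}$$

Fix a step, and condition on the past and on $\mathbf x$. This fixes $\pi$. Let $\mathcal T$ consist of the unions of a prefix of $\pi$ and an interval of $\pi$, either of which may be empty. Put

$$\nu=\max_{T\in\mathcal T}\big(b(T)-B_*(|T|)\big)\ge0 .$$

Since $|\mathcal T|\le(n+1)^3$, Lemma 10 gives $E\nu\le C\sqrt{n\ln n}$.

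The points where $\bar B=B_\pi$ cut the positions into blocks $(k_1,k_2]$, on each of which $\bar B$ is linear. For $k$ in such a block, consider the sets $T$ made of the first $k_1$ objects of $\pi$ and a cyclic arc of $k-k_1$ objects of the block. They belong to $\mathcal T$, and the average of $b(T)$ over them is $\bar B(k)$. Thus $\bar B\le B_*+\nu$.

Let $\pi'$ be $\pi$ with every block reversed. Its prefixes belong to $\mathcal T$, so $B_{\pi'}\le B_*+\nu$. Within a block,

$$B_{\pi'}(k)=B_\pi(k_1)+B_\pi(k_2)-B_\pi(k_1+k_2-k).$$

Hence $\sum_k(B_\pi+B_{\pi'})=2\sum_k\bar B$, where sums run over $1\le k<n$. Put $e_k=\max\{B_*(k)-\bar B(k),0\}$. The excess Spearman loss on this list is

$$D=\frac2{n^2}\sum_k\big(B_*(k)-B_\pi(k)\big)\le\frac4{n^2}\sum_ke_k+\frac{2\nu}n.\tag{6}$$

Let $a_k=\langle\omega^*,x_k-x_{k+1}\rangle\ge0$, so that $\sum_ka_k\le2$. The number $\bar B(k)$ is the sum of the $k$ largest entries of $\hat b$. Summation by parts therefore gives

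$$n\langle\omega^*,z_t\rangle\ge\sum_ka_k\big(B_*(k)-\bar B(k)\big)\ge\sum_ka_ke_k-2\nu .$$

We have $|e_{k+1}-e_k|\le1$ and $e_n=0$. Cut $\{1,\dots,n-1\}$ into windows of length $r$ and a shorter final remainder. On each window the $a_k$ sum to at least $\gamma r/n$, and $e_k$ varies by at most $r$. On the remainder, $e_k\le r$. Therefore

$$\sum_ka_ke_k\ge\frac\gamma n\Big(\sum_ke_k-nr\Big).$$

Together with (6), this gives $\gamma D\le4\langle\omega^*,z_t\rangle+(10\nu+4r)/n$. Take expectations, average over $t$, and apply (5). ∎

## 6. Lower Bound

We now check the sharpness of Corollary 8 on explicit families of distributions.

**Theorem 11.** *Let $n\ge2$ and $2\le q\le m$. There is a class of $2^q$ linear ranking functions on $\mathbb R^q$ with the following property. For every learner, there is an order preserving distribution with Bayes ranking function in the class, on which the expected excess Kendall risk is at least*

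$$c\left(\frac qm+\sqrt{\frac q{mn}}\right).$$

*Proof.* For $a\in[q]$, let list $a$ have objects $(n+1-i)\mathbf e_a/n$ for $i\in[n]$, where $\mathbf e_a$ is a coordinate vector. A parameter $\omega\in\{\pm1\}^q$ ranks this list forwards or backwards according to $\omega_a$. Give the list probability $w_a$ and label distribution $p_{\omega_a}$.

We use Assouad's method and draw $\omega$ uniformly. Suppose that the excess risks of any prediction under $p_+$ and $p_-$ sum to $\Delta$. Suppose also that flipping $\omega_a$ changes the law of the sample by at most $1/2$ in total variation. Then list $a$ contributes at least $w_a\Delta/4$ to the average excess risk.

First, let $p_\pm$ be the point masses at the two orders, so that $\Delta=1$. Take $w_a=1/(2m)$ for $a<q$, with the remaining mass on list $q$. Each list $a<q$ is observed with probability at most $1/2$. This gives the bound $(q-1)/(8m)$.

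Second, take $w_a=1/q$. Let $\mathrm{inv}(y)$ be the number of inversions of $y$, and put

$$Z(y)=1-\frac{2\,\mathrm{inv}(y)}{\binom n2},\qquad p_\pm(y)=\frac{1\pm\theta\,\mathrm{sign}\,Z(y)}{n!},\qquad\theta=\frac14\sqrt{\frac qm}.$$

These distributions are order preserving for the forward and backward orders, and their average is uniform. Under the uniform law, every prediction has mean loss $1/2$. Both Bayes risks equal $(1-\theta E|Z|)/2$, where $E$ is the uniform expectation. Hence $\Delta=\theta E|Z|$.

We have $\mathrm{KL}(p_+\|p_-)\le\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. The divergence between neighboring sample laws is thus at most $4\theta^2m/q=1/4$. Pinsker's inequality gives the required bound on total variation.

Under the uniform law, $\mathrm{inv}(y)$ is a sum of independent uniform variables on $\{0,\dots,i-1\}$, for $i\in[n]$. These have nonpositive fourth cumulants. It follows that

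$$EZ^2=\frac{2(2n+5)}{9n(n-1)}\ge\frac4{9n},\qquad EZ^4\le3(EZ^2)^2 .$$

Hölder's inequality gives $E|Z|\ge\sqrt{EZ^2/3}\ge1/(3\sqrt n)$. This yields the bound $\frac1{48}\sqrt{q/(mn)}$. The larger of the two bounds proves the theorem. ∎

The bound persists under strict order preservation, by mixing in an arbitrarily small amount of a strictly order preserving distribution. Corollary 8 applies to this class with $d=q\ln2$. Hence the minimax Kendall rate is determined up to absolute constants, simultaneously in $d$, $m$ and $n$.

## 7. Conclusion

Order preservation and order sensitivity were introduced as sufficient conditions for consistency. We have shown that they also imply a variance inequality, and hence rates that improve with the length of the list. After rank normalization these rates hold for arbitrary model classes, and for the Kendall loss they are optimal.

Two questions remain open. (1) ListIso needs separated Bayes scores, and its bound does not vanish for fixed $n$. We do not know how closely an efficient method can approach the rate of Corollary 8. (2) For losses concentrated on the first few positions, the term $nL^2$ in Theorem 4 is wasteful, and a position dependent version would be useful.
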